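# On the limit points of the DFP algorithm with exact line searches for continuously differentiable functions of two variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the DFP algorithm for a function of two variables whose initial level set is bounded, each line search stopping at the first local minimum. Powell proved that a subsequence of the gradients tends to zero if the function has continuous second derivatives. We prove that continuous first derivatives suffice, and that the whole sequence of gradients tends to zero, so every limit point is stationary. If the function is also real analytic on the plane, then the iterates converge to a single stationary point. An example shows that infinite differentiability is not enough for this last conclusion. No convexity or nondegeneracy is assumed, and the results hold for the BFGS and Polak–Ribière methods with the same line search.

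**Key-words:** Convergence theory, Nonconvex optimization, Variable metric algorithms.

## 1. Introduction

Variable metric methods are used routinely on nonconvex functions, but few theorems guarantee that the unmodified methods find stationary points of such functions. The principal one is due to Powell (2000), and concerns two variables. We strengthen its conclusion and weaken its hypothesis. The objective function $F(z)$, $z\in\mathbb R^2$, is required only to satisfy

$$F \text{ has continuous first derivatives, and } \mathcal S=\{z:F(z)\le F(z_1)\}\text{ is bounded}, \tag{1.1}$$

where $z_1$ is the starting point. With the notation $g_k=\nabla F(z_k)$ and $s_k=z_{k+1}-z_k$, the algorithm is as follows.

**Step 0:** Choose $z_1$ and a symmetric positive definite matrix $H_1$, and set $k=1$.

**Step 1:** Stop if $g_k=0$. Otherwise put $d_k=-H_kg_k$.

**Step 2:** Put $z_{k+1}=z_k+\alpha_kd_k$, where $[0,\alpha_k]$ is the longest interval on which $F(z_k+\alpha d_k)$ is a nonincreasing function of $\alpha$.

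**Step 3:** Form $H_{k+1}$ by the DFP formula. It is positive definite and satisfies $H_{k+1}(g_{k+1}-g_k)=s_k$. Add one to $k$ and return to Step 1.

We suppose throughout that the algorithm does not stop. Step 2 gives the properties

$$F(z_k+\alpha s_k),\ 0\le\alpha\le1,\ \text{ is nonincreasing},\qquad g_{k+1}^Ts_k=0, \tag{1.2}$$

and then Steps 1 and 3 give

$$g_k^Ts_k<0,\qquad s_{k+1}^T(g_{k+1}-g_k)=0. \tag{1.3}$$

Following Powell, we use nothing else about the algorithm. Thus our results cover every method that satisfies (1.2) and (1.3). With this line search, these include BFGS, the other members of the Broyden family that preserve positive definiteness, limited memory BFGS, and the Polak–Ribière and Hestenes–Stiefel methods.

Powell (2000) proves $\liminf\|g_k\|=0$ when $\mathcal S$ is bounded and $F$ has continuous second derivatives on $\mathcal S$. His theorem is sometimes quoted with a limit in place of the lower limit (see the introduction of Diao, 2026), but his proof assumes that $\|g_k\|>\varepsilon$ for every $k$, so it does not exclude nonstationary limit points.

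The later work known to us on unmodified methods for nonconvex functions consists mainly of counter-examples. Dai (2002) shows that BFGS can fail in two variables with Wolfe line searches. Mascarenhas (2004, 2014) and Dai (2013) show that it can fail with exact line searches in three or more variables. Diao (2026) obtains failure in two variables with the first local minimum, the iterates being unbounded. For Wolfe line searches in two variables, Liu et al. (2026) prove that DFP converges on strongly convex functions with locally Lipschitz Hessians, and that Hölder continuous Hessians are not sufficient.

We prove two theorems. The first (Theorem 4.4) shows that conditions (1.1)–(1.3) imply

$$\lim_{k\to\infty}g_k=0. \tag{1.4}$$

The second (Theorem 4.5) shows that, if in addition $F$ is real analytic on $\mathbb R^2$, then the sequence $z_k$ converges. Convergence of the iterates for analytic functions is known for descent methods that satisfy conditions of angle type (Absil, Mahony and Andrews, 2005), but no such condition is available here.

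Three ideas come from Powell (2000): the study of the limit set of the piecewise linear path through the iterates, the normal derivative $\gamma$ of $F$ on a straight piece of that set, and the comparison of successive reversals of the path in Lemmas 4.2 and 4.3. His proofs that the limit set is straight and that $\gamma$ varies slowly need second derivatives, and they assume that all the gradients $g_k$ are bounded away from zero. We replace them by local arguments that need neither assumption.

Section 2 proves that the limit set is straight near each of its nonstationary points. Section 3 shows that the path can cross above a straight piece infinitely often only if $\gamma$ satisfies a monotonicity condition. The theorems are deduced in Section 4, and Section 5 considers whether they can be improved.

## 2. Local straightness of the limit set

*Segment $k$* is the line segment from $z_k$ to $z_{k+1}$, and the *path* consists of these segments in order. Instead of (1.1), we assume only that $F$ is continuously differentiable on an open set $\Omega\subset\mathbb R^2$, and that the path lies in a compact subset of $\Omega$. Conditions (1.2) and (1.3) hold for every $k$. They are unaffected by rigid motions and reflections of the plane.

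The values $F(z_k)$ decrease strictly to a finite limit $F_\star$, so $F>F_\star$ everywhere on the path. Let $\mathcal T$ be the intersection of the closures of the tails of the path. As a nested intersection of compact connected sets, $\mathcal T$ is nonempty, compact and connected. We have $F=F_\star$ on $\mathcal T$, and the distance from the path to $\mathcal T$ tends to zero.

An *arc* is a connected portion of the path. Its segments are those that share a piece of positive length with it. A sequence of arcs, or of points of the path, is *late* if the indices of the segments involved tend to infinity. The symbol $o(1)$ refers to such sequences.

A *box* is a closed rectangle $B\subset\Omega$, with sides parallel to the axes of orthonormal coordinates $(x,y)$, together with an integer $\nu\ge1$ and a continuously differentiable function $G$ such that

$$F=F_\star+G^\nu\ \text{ in a neighbourhood of } B,\qquad G_y>0\ \text{ on } B. \tag{2.1}$$

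Here $G_x$ and $G_y$ denote partial derivatives. We write $B^+=\{z\in B:G(z)>0\}$. The box is *regular* if $\nu=1$, and then every point of the path in $B$ is in $B^+$. The case $\nu>1$ is needed only for Theorem 4.5.

The first lemma is a local form of the classical argument that line searches force directional derivatives to zero (see Wolfe, 1970).

**Lemma 2.1.** Let $B$ be a box. If $k$ is large and segment $k$ meets $B^+$, then the segment is not vertical, and its slope $m_k$ satisfies

$$m_k=-G_x/G_y+o(1) \tag{2.2}$$

uniformly at its points in $B^+$.

**Proof.** Put $e_k=s_k/\|s_k\|$, and let $z\in B^+$ be on segment $k$. Since $\nabla F=\nu G^{\nu-1}\nabla G$, we have $e_k^T\nabla G(z)\le0$. Suppose that $e_k^T\nabla G(z)\le-c$, where $c>0$ is fixed. There is a $\delta>0$, independent of $k$ and $z$, such that $F=F_\star+G^\nu$ and $e_k^T\nabla G\le-\frac12c$ hold on the closed disc of radius $\delta$ about $z$.

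Along the segment in this disc, $G$ stays positive because $F>F_\star$. Hence $e_k^T\nabla F<0$ there, and by (1.2) the segment does not end in the disc. It follows that $0<G(z+\delta e_k)\le G(z)-\frac12c\delta$. This is impossible for large $k$, because $G(z)^\nu\le F(z_k)-F_\star\to0$.

Thus $e_k^T\nabla G\to0$ uniformly. The lemma follows, since $G_x$ is bounded and $G_y$ is bounded away from zero on $B$. □

Whenever a box is in use, we consider only indices that are large enough for this lemma. A segment that meets $B^+$ is then either *rightward* or *leftward*, and it lies on a line $y=\ell_k(x)$. For $z_k=(x_k,y_k)\in B^+$ we define

$$\gamma_k=F_y(z_k)>0,\qquad \sigma_k=m_k-m_{k-1},$$

so that

$$\ell_k(x)=\ell_{k-1}(x)+\sigma_k\,(x-x_k). \tag{2.3}$$

Condition (1.2) gives $g_k=\gamma_k(-m_{k-1},1)^T$, and hence $g_k^Ts_k=\gamma_k\sigma_k(x_{k+1}-x_k)$. From (1.3) and (2.2) we obtain

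$$\sigma_k<0\ \text{ if segment $k$ is rightward},\qquad \sigma_k>0\ \text{ if it is leftward},\qquad \sigma_k\to0. \tag{2.4}$$

If $z_{k-1}$ is also in $B^+$, then the equation $s_k^Tg_k=s_k^Tg_{k-1}$ becomes $\gamma_k\sigma_k=\gamma_{k-1}(\sigma_k+\sigma_{k-1})$, that is,

$$(\gamma_k-\gamma_{k-1})\,\sigma_k=\gamma_{k-1}\,\sigma_{k-1}. \tag{2.5}$$

In particular, the path keeps its direction at $z_k$ if $\gamma_k>\gamma_{k-1}$, it reverses if $\gamma_k<\gamma_{k-1}$, and equality cannot occur.

We call a box *narrow* if $\max_BG_y\le\frac43\min_BG_y$.

**Lemma 2.2.** Let $B$ be narrow, and let $z_p,z_{p+1},\dots,z_q$ be in $B^+$. Then $|\sigma_p|<\dots<|\sigma_q|$, and $|m_k-m_{p-1}|\le\frac32|\sigma_k|$ for $p\le k\le q$. If $B$ is also regular, then $\sum_{i=p}^{q-1}|\sigma_i|\le\frac12|\sigma_q|$.

**Proof.** By (2.5), $\sigma_{k-1}=\lambda_k\sigma_k$ for $p<k\le q$, where $\lambda_k=\gamma_k/\gamma_{k-1}-1$. Now $F_y=\nu G^{\nu-1}G_y$ and $0<G(z_k)<G(z_{k-1})$, so $-1<\lambda_k\le\frac13$. This proves the first assertion.

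The ratios $R_k=(m_k-m_{p-1})/\sigma_k$ satisfy $R_p=1$ and $R_k=1+\lambda_kR_{k-1}$. By induction they remain in $[-\frac12,\frac32]$, which is the second assertion. If $\nu=1$ then $|\lambda_k|\le\frac13$, and the last assertion follows by summing a geometric series. □

**Lemma 2.3.** Let $B=[-a,a]\times[-\delta,\delta]$ be a narrow box, in which the zero set of $G$ is the graph of a continuously differentiable function $h$ with $|h|<\delta$. Suppose that a late sequence of points of the path in $B^+$ tends to $(w,h(w))$, where $|w|<a$. Then, over at least one of the intervals $[-a,w]$ and $[w,a]$, the graph of $h$ is straight and is contained in $\mathcal T$.

**Proof.** No tail of the path lies in $B^+$, for otherwise $|\sigma_k|$ would increase and tend to zero. Moreover, $G$ does not vanish on the path in $B$. Therefore, by tracing the path backwards from the given points until it meets the boundary of $B$, we obtain a late sequence of arcs in $B^+$.

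On these arcs $G\to0$, so they approach the graph uniformly, and eventually they start on the vertical sides of $B$. We pass to a subsequence that starts on one side, say $x=-a$.

Each $x\in(-a,w)$ is the abscissa of a point on all but finitely many of the arcs. Hence $(x,h(x))\in\mathcal T$, and by (2.2) the slope of the arc at that point is $h'(x)+o(1)$. By Lemma 2.2 and (2.4), any two slopes on the same arc differ by $o(1)$. Thus $h'$ is constant on $(-a,w)$. The result follows because $\mathcal T$ is closed. □

**Lemma 2.4.** If $z_\star\in\mathcal T$ and $\nabla F(z_\star)\ne0$, then, in some neighbourhood of $z_\star$, the set $\mathcal T$ coincides with a line segment of positive length, of which $z_\star$ may be an end-point.

**Proof.** Place the origin at $z_\star$, with $\nabla F(z_\star)$ pointing upwards. The implicit function theorem provides a regular box of the kind required by Lemma 2.3, and $\mathcal T\cap B$ lies on the graph of $h$. We apply that lemma with $w=0$. After a reflection if necessary, the graph over $[-a,0]$ is straight and is contained in $\mathcal T$.

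If $\mathcal T$ has no points $(w,h(w))$ with $w$ small and positive, the proof is complete. Otherwise we apply Lemma 2.3 to such points with $w\to0$. Either the graph over some $[-a,w]$ with $w>0$ is straight and in $\mathcal T$, or the same is true over $[0,a]$. In the second case the two halves of the graph are collinear, because $h$ is differentiable. □

## 3. Crossings above a straight piece

We begin with an algebraic description of what happens between two reversals.

**Lemma 3.1.** Let $z_j,\dots,z_k$ lie in a regular box, where $j<k$. Let segments $j-1$ and $k$ be rightward, and let segments $j,\dots,k-1$ be leftward. Then $\gamma_j<\dots<\gamma_{k-1}$ and $\gamma_k<\gamma_{k-1}$, and

$$m_{k-1}-m_{j-1}\le(\gamma_{k-1}/\gamma_j)\,\sigma_{k-1}, \tag{3.1}$$

$$m_k-m_{j-1}\le(\gamma_j+\gamma_k-\gamma_{k-1})\,\sigma_k/\gamma_j. \tag{3.2}$$

**Proof.** The ordering of the $\gamma_i$ was noted after (2.5). Suppose that $m_{i-1}-m_{j-1}\le(\gamma_{i-1}/\gamma_j)\sigma_{i-1}$ for some $i\in[j+1,k]$, which is true with equality when $i=j+1$. Adding $\sigma_i$ and using (2.5), we find

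$$m_i-m_{j-1}\le(\gamma_j+\gamma_i-\gamma_{i-1})\,\sigma_i/\gamma_j .$$

If $i<k$, then $\sigma_i>0$ and $\gamma_j\le\gamma_{i-1}$, so the right hand side is at most $(\gamma_i/\gamma_j)\sigma_i$. Induction gives (3.1), and the case $i=k$ is (3.2). □

In the rest of this section, $B=[a,b]\times[-\delta,\delta]$ is a regular box such that $F(x,0)=F_\star$ for $a\le x\le b$. We put

$$\gamma(x)=F_y(x,0)>0,\qquad a\le x\le b .$$

The function $\gamma$ is continuous, but it need not be differentiable. Points of the path in $B$ have $y>0$, and $y\to0$ along late sequences, so $\delta$ may be reduced at will. Also $F-F_\star=y\,[\gamma(x)+o(1)]$ uniformly as $y\to0$. Since $F$ is nonincreasing along the path, we have two facts about points of the path in $B$.

**(i)** If two points have the same abscissa, then the later one is not higher than the earlier one.

**(ii)** If $(x,y)$ precedes $(x',y')$, then $y'\gamma(x')\le(1+o(1))\,y\,\gamma(x)$.

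For $a\le u<v\le b$, a *crossing of* $[u,v]$ is an arc in $B$ that starts on $x=u$, ends on $x=v$, and satisfies $u<x<v$ in between. Every arc in $B$ that goes from $x\le u$ to $x\ge v$ contains one. A crossing may have arbitrarily many segments, so we must prevent the errors in (ii) from accumulating. The next proof does so by using (ii) only twice on each short interval.

**Lemma 3.2.** Let $\xi\ge v$. Suppose that there is a late sequence of crossings of $[u,v]$, all of whose rightward segments satisfy $\ell_k(\xi)\ge0$. Then $(\xi-x)\gamma(x)$ is nonincreasing on $[u,v]$.

**Proof.** The hypothesis passes to subintervals. By subdivision and continuity, it is therefore enough to prove $(\xi-v)\gamma(v)\le(\xi-u)\gamma(u)$ when $v<\xi$ and the box $[u,v]\times[-\delta,\delta]$ is narrow.

Consider a crossing from $(u,y^-)$ to $(v,y^+)$, with segments $p-1,\dots,q$. Segments $p-1$ and $q$ are rightward. If $q=p-1$ we put $w=u$, and otherwise we put $w=x_r=\max\{x_p,\dots,x_q\}$. In both cases the point $(w,\hat y)$, where $\hat y=\ell_q(w)$, belongs to segment $q$ and to the crossing. The condition $\ell_q(\xi)\ge0$ gives

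$$m_q\ge-\hat y/(\xi-w). \tag{3.3}$$

Hence $y^+\ge\hat y\,(\xi-v)/(\xi-w)$, and (ii) implies

$$(\xi-v)\gamma(v)\le(1+o(1))\,(\xi-w)\gamma(w). \tag{3.4}$$

If $q=p-1$, this is the required bound apart from the factor $1+o(1)$.

Otherwise put $S=\sum_{i=p}^{q-1}|\sigma_i|$. Lemma 2.2 and (2.4) give $\sigma_q\le-2S$, so $m_q\le m_{p-1}-S$. Using (2.3) and $0\le w-x_i\le w-u$, we obtain

$$y_r=\ell_{p-1}(w)+\sum_{i=p}^{r-1}\sigma_i(w-x_i)\ \ge\ y^-+(m_{p-1}-S)(w-u)\ \ge\ y^-+m_q(w-u).$$

Now $\hat y\le y_r$ by (i), so (3.3) gives $m_q\ge-y_r/(\xi-w)$. It follows that $y^-\le y_r(\xi-u)/(\xi-w)$, and (ii) implies

$$(\xi-w)\gamma(w)\le(1+o(1))\,(\xi-u)\gamma(u). \tag{3.5}$$

We combine (3.4) with (3.5) and pass to the limit. □

**Lemma 3.3.** Let an arc in $B$ end at the abscissa $\xi$, and let the slopes of its rightward segments form a nonincreasing sequence. If one of these segments, with index $k$, contains a point of the arc whose abscissa $x_0$ is at most $\xi$, then $\ell_k(\xi)>0$.

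**Proof.** We follow the arc from that point. We claim that every subsequent point with $x\ge x_0$ is on or below the line $\ell_k$. This is true on segment $k$, and we continue by induction on the segments.

Let $w$ be the greatest abscissa reached so far. Every abscissa in $[x_0,w]$ has been visited on or below $\ell_k$, so by (i) all later visits are on or below $\ell_k$ too. If the next segment goes beyond $w$, then it is rightward, it passes over $w$, and its slope is at most $m_k$. Thus it stays on or below $\ell_k$.

The claim applies to the final point of the arc, whose ordinate is positive. □

The next lemma is the main step. It shows that a backward excursion during a crossing cannot increase the slope of the forward motion.

**Lemma 3.4.** In every sufficiently late crossing of $[a,b]$, the slopes of the rightward segments form a nonincreasing sequence.

**Proof.** Suppose that a late sequence of crossings violates the assertion. In each of them, let $j-1$ and $k$ be the first pair of successive rightward segments with $m_k>m_{j-1}$. By (2.4) these segments are not adjacent, so Lemma 3.1 applies. Since $\sigma_k<0$, inequality (3.2) gives $\gamma_{k-1}>\gamma_j+\gamma_k$. In particular, $k-1>j$.

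We pass to a subsequence on which $x_k\to u$, $x_{k-1}\to c$ and $x_j\to v$. Then

$$\gamma(c)\ge\gamma(u)+\gamma(v). \tag{3.6}$$

Thus $c$ differs from $u$ and $v$, so $u<c<v$. We define

$$\theta=\frac{c-u}{v-u}\in(0,1),\qquad \rho=\frac{\gamma(v)}{\gamma(c)}\in(0,1),$$

and we derive incompatible bounds on these numbers.

Fix $v'\in(c,v)$. The part of the crossing that ends at $z_j$ has nonincreasing rightward slopes, and eventually it contains a crossing of $[u,v']$. Let $i$ be the index of a rightward segment of this smaller crossing. Lemma 3.3 gives $\ell_i(x_j)>0$. Since $\ell_i$ is also positive at some abscissa not exceeding $v'$, we have $\ell_i(v')>0$. Therefore Lemma 3.2 applies on $[u,v']$ with $\xi=v'$, and it gives $(v'-c)\gamma(c)\le(v'-u)\gamma(u)$. Letting $v'\to v$ and using (3.6), we find $(1-\theta)\gamma(c)\le\gamma(u)\le(1-\rho)\gamma(c)$. Hence

$$\rho\le\theta. \tag{3.7}$$

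Suppose that $m_{j-1}\ge0$ in infinitely many of the crossings. Then the slopes $m_i$ of the previous paragraph are nonnegative too, so Lemma 3.2 applies on $[u,v']$ for every $\xi\ge v'$. Letting $\xi\to\infty$ gives $\gamma(c)\le\gamma(u)$, which contradicts (3.6).

We may therefore assume $m_{j-1}<0$. Then (3.1) gives $\sigma_{k-1}\ge(\gamma_j/\gamma_{k-1})\,m_{k-1}$. Moreover, $y_k>0$ implies $m_{k-1}<y_{k-1}/(x_{k-1}-x_k)$. Thus

$$m_{k-2}=m_{k-1}-\sigma_{k-1}\le\Big(1-\frac{\gamma_j}{\gamma_{k-1}}\Big)\frac{y_{k-1}}{x_{k-1}-x_k}.$$

The leftward slopes $m_j,\dots,m_{k-2}$ increase, by (2.4), so $y_j\le y_{k-1}+m_{k-2}(x_j-x_{k-1})$. It follows that

$$\frac{y_j}{y_{k-1}}\le1+\Big(1-\frac{\gamma_j}{\gamma_{k-1}}\Big)\frac{x_j-x_{k-1}}{x_{k-1}-x_k}.$$

By (ii), the left hand side is at least $1/\rho+o(1)$. In the limit we obtain

$$\frac1\rho\le1+(1-\rho)\,\frac{1-\theta}{\theta}.$$

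Since $\rho<1$, this is equivalent to $\theta\le\rho(1-\theta)$. Hence $\theta<\rho$, which contradicts (3.7). □

**Lemma 3.5.** If there is a late sequence of arcs in $B$ from $x=a$ to $x=b$, then $(b-x)\gamma(x)$ is nonincreasing on $[a,b]$. If there is one from $x=b$ to $x=a$, then $(x-a)\gamma(x)$ is nondecreasing on $[a,b]$.

**Proof.** In the first case there is a late sequence of crossings of $[a,b]$. By Lemmas 3.4 and 3.3, their rightward segments eventually satisfy $\ell_k(b)>0$, so Lemma 3.2 applies with $\xi=b$. The second case follows by reflection. □

When $\gamma$ is differentiable and both directions occur, this conclusion is the integrated form of inequality (1.9) of Powell (2000). It will be important that each half of Lemma 3.5 requires motion in only one direction, and that nothing is assumed about the path outside $B$.

## 4. The convergence theorems

We assume that $\mathcal T$ contains a nonstationary point $z_\star$, and we seek a contradiction. We take the $x$-axis along the segment provided by Lemma 2.4. Let $I$ be the largest interval of this axis that contains $z_\star$, lies in $\mathcal T$, and has no stationary points. Let its end-points have the abscissae $\alpha<\beta$.

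Since $F$ is constant on $I$, we have $\nabla F(x,0)=(0,\gamma(x))^T$ for $\alpha\le x\le\beta$, where $\gamma$ is continuous. After a reflection if necessary, $\gamma$ is positive on $I$. An end-point belongs to $I$ unless $\gamma$ vanishes there. Lemma 2.4, applied at each point of $I$, shows that $I$ is open relative to $\mathcal T$.

**Lemma 4.1.** The function $\gamma$ is positive on $[\alpha,\beta]$, and $\mathcal T=I$.

**Proof.** Suppose that $\gamma$ vanishes at one or both ends. Fix $c\in(\alpha,\beta)$. For small $\varepsilon>0$, form a compact interval $J\subset I$ by cutting a length $\varepsilon$ from each end of $[\alpha,\beta]$ at which $\gamma$ vanishes. Let $B$ be the rectangle $J\times[-\delta,\delta]$, prolonged by $\delta$ beyond any end that has not been cut. If $\delta$ is small, then $B$ is a regular box and $B\cap\mathcal T=J$. Thus the boundary of $B$ meets $\mathcal T$ only at the cut ends of $J$.

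The set $\mathcal T$ contains both $(c,0)$ and a stationary end-point outside $B$. Hence there is a late sequence of arcs in $B$ that start on its boundary and end at points tending to $(c,0)$. Their starting points approach $\mathcal T$, so infinitely many of them are on the vertical side through one of the cut ends.

One of the two ends has this property for a sequence of values of $\varepsilon$ tending to zero. By reflection we take it to be the left end, so $\gamma(\alpha)=0$. Fix $x$ and $b$ with $\alpha<x<b<c$. For small $\varepsilon$ in the sequence, Lemma 3.5 applies on $[\alpha+\varepsilon,b]$, and it gives

$$0<(b-x)\,\gamma(x)\le(b-\alpha-\varepsilon)\,\gamma(\alpha+\varepsilon).$$

The right hand side tends to zero with $\varepsilon$, which is a contradiction.

Therefore $I$ contains both end-points. It is open and closed in the connected set $\mathcal T$, so $\mathcal T=I$. □

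It follows that a tail of the path lies in one regular box that has $I$ in its interior. The path approaches each end of $I$ infinitely often, so it reverses infinitely often. The next two lemmas adapt Section 4 of Powell (2000).

**Lemma 4.2.** If $\alpha\le a\le c\le b\le\beta$, then $\gamma(c)\le\gamma(a)+\gamma(b)$.

**Proof.** By continuity we may assume $\alpha<a<b<\beta$. Both parts of Lemma 3.5 apply on $[a,b]$. They give $(b-c)\gamma(c)\le(b-a)\gamma(a)$ and $(c-a)\gamma(c)\le(b-a)\gamma(b)$, and we add these inequalities. □

**Lemma 4.3.** If $z_j$ and $z_k$, $j<k$, are successive points of reversal, and if $j$ is sufficiently large, then $|\sigma_j|<|\sigma_k|$.

**Proof.** By reflection we may assume the situation of Lemma 3.1. If $k=j+1$, then (2.5) gives $\sigma_j=(1-\gamma_k/\gamma_j)|\sigma_k|<|\sigma_k|$. Otherwise (2.4), (3.1) and (2.5) give

$$\sigma_j\le m_{k-2}-m_{j-1}\le\Big(\frac{\gamma_{k-1}}{\gamma_j}-1\Big)\sigma_{k-1}=\Big(1-\frac{\gamma_j}{\gamma_{k-1}}\Big)\,\frac{\gamma_{k-1}-\gamma_k}{\gamma_j}\,|\sigma_k|. \tag{4.1}$$

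Let $\bar x_i$ be the point of $[\alpha,\beta]$ nearest to $x_i$. Then $\gamma_i=\gamma(\bar x_i)+o(1)$ and $\bar x_k\le\bar x_{k-1}\le\bar x_j$, so Lemma 4.2 implies $\gamma_{k-1}-\gamma_k\le\gamma_j+o(1)$. Hence the factor multiplying $|\sigma_k|$ in (4.1) is at most $1-\min\gamma/\max\gamma+o(1)$, the extrema being over $[\alpha,\beta]$. This is less than one for large $j$. □

Lemma 4.3 provides an infinite increasing subsequence of the positive numbers $|\sigma_k|$, which contradicts (2.4). Thus every point of $\mathcal T$ is stationary. Since $\nabla F$ is continuous and the path approaches $\mathcal T$, we have proved our first theorem.

**Theorem 4.4.** Let $F$ be continuously differentiable on an open set $\Omega\subset\mathbb R^2$. Let the infinite sequence $z_k$ satisfy (1.2) and (1.3), and let the path through it lie in a compact subset of $\Omega$. Then the limit set of the path is a compact connected set of stationary points, and

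$$\max_{0\le\alpha\le1}\|\nabla F(z_k+\alpha s_k)\|\to0\quad\text{as }k\to\infty .$$

In particular, under conditions (1.1), the algorithm of Section 1 either stops at a stationary point or gives $g_k\to0$. □

The theorem contains that of Powell (2000), because under his hypotheses the path from $z_2$ onwards lies in a compact subset of the interior of $\mathcal S$. It also shows that $z_k$ converges if the stationary points with $F=F_\star$ are countable, since a countable connected subset of the plane has at most one point. For analytic functions, no condition on the stationary points is needed.

**Theorem 4.5.** Let $F$ be real analytic on $\mathbb R^2$, let $\mathcal S$ be bounded, and let the infinite sequence $z_k$ satisfy (1.2) and (1.3). Then $z_k$ converges to a stationary point of $F$.

**Proof.** By Theorem 4.4, it is enough to show that $\mathcal T$ is a single point. Suppose that it is not. Being connected, it then has no isolated points.

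The analytic function $f=F-F_\star$ is not identically zero, so it vanishes to a finite order at each point of $\mathcal T$. Let $\nu\ge1$ be the least of these orders. We place the origin at a point of $\mathcal T$ where this order occurs, and we rotate the axes so that $\partial_y^\nu f(0,0)\ne0$. Near the origin, the equation $\partial_y^{\nu-1}f=0$ defines the graph of an analytic function $h$.

All derivatives of $f$ of order less than $\nu$ vanish on $\mathcal T$. Hence the points of $\mathcal T$ near the origin lie on this graph, and the analytic functions $\partial_y^if(x,h(x))$, $0\le i<\nu$, have zeros that accumulate at $x=0$. These functions therefore vanish identically, and Taylor's theorem gives

$$f(x,y)=(y-h(x))^\nu\,U(x,y)$$

near the origin, where $U$ is analytic and $U(0,0)\ne0$.

Take a late sequence of points of the path that tends to the origin. We have $f>0$ at these points. By passing to a subsequence, and reversing the $y$-axis if necessary, we may assume that they satisfy $y>h(x)$. Then $U(0,0)>0$, and the function $G=(y-h(x))\,U^{1/\nu}$ satisfies (2.1) near the origin. A suitable small rectangle is a narrow box that meets the conditions of Lemma 2.3 with $w=0$. Thus $\mathcal T$ contains a line segment of positive length.

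By analyticity, $F$ takes the value $F_\star$ on the whole line that contains this segment. That line lies in $\mathcal S$, which contradicts the boundedness of $\mathcal S$. □

## 5. Limits to further improvement

We show first that "analytic" cannot be replaced by "infinitely differentiable" in Theorem 4.5. Like the example of Liu et al. (2026) for Wolfe line searches, ours has iterates that wind towards a circle. Here, however, the line searches are exact and the circle consists of stationary points.

Let $F(z)=\varphi(\|z\|)$, and let $z_k$ have the polar coordinates $(r_k,\theta_k)$, where

$$\theta_{k+1}=\theta_k+\tau_k,\qquad r_{k+1}=r_k\cos\tau_k,\qquad 0<|\tau_k|<\pi/2 .$$

Then $z_{k+1}$ is the point nearest to the origin on the line through $z_k$ and $z_{k+1}$. If $\varphi'(r)>0$ for $r\ge r_{k+1}$, it is the unique minimizer of $F$ on that line, and (1.2) and the first part of (1.3) hold. The second part of (1.3) states that $g_k-g_{k-1}$ is parallel to $z_{k+1}$. With $\Gamma_k=\varphi'(r_k)$, this is the equation

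$$\Gamma_k\sin\tau_k=\Gamma_{k-1}\sin(\tau_{k-1}+\tau_k),\qquad k\ge2. \tag{5.1}$$

We choose

$$(\tau_{3j+1},\tau_{3j+2},\tau_{3j+3})=\frac{(3,\,1,\,-2)}{j+10},\quad j\ge0,\qquad r_k=\prod_{i\ge k}\sec\tau_i ,$$

and we define $\Gamma_k$ by (5.1) with $\Gamma_1=1$. The ratios $\Gamma_k/\Gamma_{k-1}$ are positive, and they approach the values $4,\frac12,\frac13$ cyclically. Hence $\Gamma_k$ tends to zero geometrically. The radii decrease to one, and $r_k-r_{k+1}$ is bounded below by a positive multiple of $k^{-2}$.

Let $\chi:[0,1]\to[0,1]$ be infinitely differentiable, equal to zero near $0$ and equal to one near $1$. Put $\varphi'=0$ on $[0,1]$, $\varphi'=1$ on $[r_1,\infty)$, and

$$\varphi'(r)=\Gamma_{k+1}+(\Gamma_k-\Gamma_{k+1})\,\chi\Big(\frac{r-r_{k+1}}{r_k-r_{k+1}}\Big),\qquad r_{k+1}\le r\le r_k .$$

Every derivative of $\varphi'$ tends to zero as $r\downarrow1$. Thus $F$ is infinitely differentiable, and it has bounded level sets.

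In two variables, (1.3) determines the direction of $s_{k+1}$. Therefore the algorithm of Section 1 generates these points if $H_1g_1=-s_1$, which can be arranged because $g_1^Ts_1<0$. Since $\theta_k\to\infty$ and $\tau_k\to0$, every point of the unit circle is a limit point of the iterates.

Known examples show that none of the main hypotheses of Theorem 4.4 can be omitted.

- **Continuity of the gradient.** The choices $F(z)=\|z\|$ and $\tau_k=\pi/3$ satisfy (5.1) with $\|g_k\|=1$, the gradient failing to exist only at the limit of the iterates. This behaviour is studied by Lewis and Overton (2008). Other examples with a discontinuous gradient are given by Thompson (1977).
- **Monotonicity along each step.** Powell (1984) gives a two variable example of failure when a line search may pass over the first local minimum.
- **Boundedness.** In the example of Diao (2026), $F$ is smooth and bounded below, and its gradient is Lipschitz continuous, but $\|g_k\|=1$ for every $k$.
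- **The number of variables.** The example of Dai (2013) is a polynomial in four variables, for which the iterates are bounded and the gradients stay away from zero.

Our proofs give no rate of convergence. They also leave open whether Theorem 4.5 remains true when only the iterates, rather than the level set, are bounded. The proof shows that a counter-example would have to be constant on a straight line of stationary points.
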